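# SAFE RETRAINING UNDER ENDOGENOUS BID CENSORING: CONVERGENCE AND NEAR-MINIMAX REGRET FOR AFFILIATED PRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidder in first-price auctions retrains on its own logs, which show the market price only on wins. When the bidder's value moves with the price, the censoring is endogenous and the log does not identify the price distribution. Existing remedies specify a model of the dependence or pay for exploratory bids. We show that optimal bidding needs neither, provided the value is logged and the price is affiliated with it and varies regularly with it. Optimal means best among the grid bids up to the largest bid of the starting rule, which that rule must place at the highest values. We study *safe* retraining, in which no update lowers the expected surplus of any value. With exact logs, best response to the pessimistic completion of the log is safe. If the odds of winning have elasticity at most $\kappa$ in the value, its loss after $t+1$ rounds is at most $(\kappa/(1+\kappa))^t$, and no safe procedure has a better factor. With finite logs, an explicit learner is safe with high probability and has regret $\tilde O(\sqrt T)$ over $T$ auctions, with logarithmic dependence on the grid size. This bound assumes a value density bounded above and below, win probabilities bounded away from zero and one, and a Lipschitz win probability at the smallest bid. In the same class, on a grid of about $T^{1/4}$ bids, every learner has worst-case regret $\Omega(\sqrt T)$, even if it sees every price and need not be safe. The price distribution itself can remain unidentified throughout.

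## 1 INTRODUCTION

An advertising bidder runs in a loop. It deploys a bidding rule, logs the outcomes, fits a price model, and deploys a new rule. In a first-price auction that reports the minimum bid to win, only the won auctions show their prices. Each rule therefore limits what its successor can learn.

Standard price models treat this censoring as independent of the price (Wu et al., 2015; Ren et al., 2019). Anonymous (2026) shows what goes wrong when a signal moves both the bid and the price. The log then confines the price distribution to a band. Affiliation narrows the band, and a one-parameter copula family closes it. The family can be rejected by the log but never confirmed, and checking it against fixed-bid records costs surplus.

A bidder wants the price distribution in order to bid. We ask whether the ambiguity in that distribution prevents it from bidding well. We take the signal to be the bidder's own value and keep it in the log. This does not restore identification, because a value never sees prices above its own bid. A rule that underbids has no direct evidence that it does, and a bidder that accepts only guaranteed improvements appears bound to stall.

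Under affiliation it need not stall. What decides between two bids is the relative increase in win probability. Affiliation carries this quantity from a higher value to a lower one with a small *multiplicative* error (Proposition 2). A value that clearly prefers the higher bid can absorb the error and raise its bid. Its auctions then supply the evidence for the values below it. Repeating this step reaches the global optimum, at a geometric rate when the odds of winning have bounded elasticity in the value (Theorem 1). The rate is the best possible for a safe procedure (Proposition 3).

Our main contribution is to show that this mechanism survives sampling noise at the optimal rate. Under the regularity conditions of Section 2.4, a learner that changes a bid only when the log certifies an improvement has regret $\tilde O(\sqrt T)$ (Theorem 2). On fine grids no learner improves on $\sqrt T$ in the worst case, even with uncensored prices (Theorem 3). In this class, endogenous censoring and safety together cost only logarithmic factors. The earlier $\sqrt T$ guarantees under censoring that we know of use exploration, and they need a price that is independent of the value or follows a linear location model.

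## 2 PROBLEM SETUP AND THEORY

**Notation.** Bids lie on a grid $0\le b_0<\dots<b_K\le1$. An auction has a value $V\in(v_0,1]$, with $v_0\ge0$ known, and a price $Z$. The bidder sees $V$ and bids $\beta(V)$ according to a *rule* $\beta$. If $Z\le\beta(V)$, it wins, pays its bid, and sees $Z$. Otherwise it learns only that it lost. Any further features are held fixed. We take $b_K$ to be the largest bid of the starting rule $\beta_0$.

The grid splits prices into cells $0,\dots,K+1$, where cell $0$ is $\{Z\le b_0\}$, cell $k$ is $\{b_{k-1}<Z\le b_k\}$, and cell $K+1$ is $\{Z>b_K\}$. Given $V=v$, write $\pi_v(k)$ for the cell probabilities, $q_v(k)=\pi_v(k)/\sum_{j\ge k}\pi_v(j)$ for the hazards, and $F_v$ for the price CDF. We assume throughout that $0<F_v(b_0)\le F_v(b_K)<1$. The law is *affiliated* (Milgrom & Weber, 1982) if

$$\pi_v(j)\,\pi_x(k)\ \ge\ \pi_v(k)\,\pi_x(j)\qquad\text{whenever } v<x \text{ and } j<k.$$

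The surplus of a bid, its loss, and the average loss of a rule are

$$u(v,b)=(v-b)F_v(b),\qquad \Delta(v,b)=\max_k u(v,b_k)-u(v,b),\qquad R(\beta)=\mathbb E\,\Delta(V,\beta(V)).$$

Note that $0\le\Delta\le1$. A sequence of rules is *safe* if $u(v,\beta_{t+1}(v))\ge u(v,\beta_t(v))$ for every $t$ and every $v$. We impose no shape on $b\mapsto u(v,b)$, which may have many local maxima.

### 2.1 WHAT THE PRICE MARGIN CANNOT DECIDE

The object that a censoring correction recovers is the price margin $F=\mathbb E F_V$. Once the value and the price are dependent, even the exact margin can be a poor guide to shading.

**Proposition 1** (The margin is not enough)**.** *For every $\varepsilon>0$ there are a grid and an affiliated law under which a rule that maximizes $(v-b)F(b)$, with $F$ the true margin, earns at most a fraction $\varepsilon$ of the optimal expected surplus.*

The bidder therefore needs the conditional laws $F_v$, and its log shows each of them only up to $\beta(v)$.

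### 2.2 WHAT AFFILIATION CARRIES ACROSS VALUES

For grid bids $b<b'$, define the *lift* and the *odds of winning* by

$$r_v(b,b')=\frac{F_v(b')-F_v(b)}{F_v(b)},\qquad O_v(b)=\frac{F_v(b)}{1-F_v(b)}.$$

The lift decides between the two bids, since

$$u(v,b')-u(v,b)=F_v(b)\big[(v-b')\,r_v(b,b')-(b'-b)\big].\tag{1}$$

**Proposition 2** (Transfer of the lift)**.** *Under affiliation, let $v\le x$ and $b<b'$. Then $q_x\le q_v$, $F_x\le F_v$ on the grid, and*

$$\frac{O_x(b)}{O_v(b)}\,r_x(b,b')\ \le\ r_v(b,b')\ \le\ r_x(b,b'),\qquad 1-\frac{O_x(b)}{O_v(b)}\ \le\ \frac{1-F_x(b_0)/F_v(b_0)}{1-F_x(b)}.$$

The error of the transfer is proportional to the lift, so it does not swamp a small raise. The last inequality bounds it through wins at the smallest bid, which every auction reveals.

Borrowing the CDF alone would not work. Let $F_v(b)=b/(b+v)$, with continuous bids and a rule proportional to $v$. Every value then wins equally often, and the bound $F_v\ge F_x$ justifies no raise however low the rule is.

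### 2.3 WHAT RETRAINING ON EXACT LOGS ATTAINS

The *exact log* of a rule $\beta$ gives $q_v(k)$ for every $v$ and every $b_k\le\beta(v)$. Its *pessimistic completion* fills each missing hazard from the higher values that observe it,

$$\underline q_v(k)=\sup\{q_x(k):x\ge v,\ \beta(x)\ge b_k\},\qquad \underline F_v(b_k)=1-\prod_{j\le k}\big(1-\underline q_v(j)\big),$$

with $\sup\emptyset=0$. This is the completion behind the lower edge of the affiliation band in Anonymous (2026, Theorem 1(i)), indexed here by values instead of bids. *Pessimistic retraining* completes the log of $\beta_t$ and sets $\beta_{t+1}(v)$ to the largest maximizer of $(v-b)\underline F_v(b)$.

**Theorem 1** (Convergence of pessimistic retraining)**.** *Let the law be affiliated and let $\beta_0$ be any rule with $\beta_0(1)=b_K$.*

(i) *Pessimistic retraining is safe.*

(ii) *If $F_v(b)$ is continuous in $v$ at each grid bid, then for every $v$ the bid $\beta_t(v)$ is optimal for all large $t$.*

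(iii) *Suppose the odds have elasticity at most $\kappa$, meaning that $O_x(b)\ge(v/x)^\kappa O_v(b)$ for all $v\le x$ and $b<b_K$. Then for every $t\ge1$,*

$$\sup_v\Delta\big(v,\beta_{t+1}(v)\big)\ \le\ \Big(\frac{\kappa}{1+\kappa}\Big)^{t}.$$

The procedure does not use $\kappa$, and the bound does not involve the grid. For a converse, call a deterministic map from past exact logs to the next rule a *safe procedure* if its rules are safe under every affiliated law.

**Proposition 3** (Limits of safe retraining)**.** *Let $\kappa>0$ and $0<\lambda<\kappa/(1+\kappa)$. There are an affiliated law with elasticity at most $\kappa$, a starting rule with $\beta_0(1)=b_K$, and $c>0$ such that every safe procedure has $\sup_v\Delta(v,\beta_t(v))\ge c\lambda^t$ for all $t$. Moreover, a second affiliated law, with a different price margin at $b_K$, generates every log that the procedure ever collects.*

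On this law, pessimistic retraining learns the optimal bid of every value and never identifies the price margin.

### 2.4 WHAT THE LEARNER GUARANTEES ON FINITE LOGS

Now let the auctions be i.i.d. The regret $\mathrm{Reg}_T$ is the sum, over the first $T$ auctions, of $R(\beta)$ for the rule $\beta$ then in force. The rate needs four conditions, with positive constants $M,p,L,\sigma$.

- (R1) $V$ has a density between $1/M$ and $M$ on $(v_0,1]$.
- (R2) $F_v(b_0)\ge p$ and $F_v(b_K)\le1-p$ for all $v$.
- (R3) The map $v\mapsto F_v(b_0)$ is $L$-Lipschitz.
- (R4) The starting rule bids $b_K$ at every $v>1-\sigma$.

The starting rule is otherwise an arbitrary measurable rule.

**Theorem 2** (Safe learning at the root-$T$ rate)**.** *Let the law be affiliated and run the learner of Section 3 at level $\alpha\in(0,1)$. With probability at least $1-\alpha$ both statements hold.*

(i) *The whole sequence of rules is safe. Every change of a bid strictly raises the expected surplus of its value.*

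(ii) *Under (R1)–(R4), for all $T\ge2$,*

$$\mathrm{Reg}_T\ \le\ C\sqrt{T\log(KT/\alpha)}\,\log^2T,$$

*where $C$ depends only on $M,p,L,\sigma$.*

*The learner uses none of these constants and retrains $O(\log^3T)$ times in $T$ auctions.*

**Theorem 3** (Floor with uncensored prices)**.** *There is an absolute $c>0$ with the following property. Let $T\ge1$ and $K=\lceil T^{1/4}\rceil$, and take the grid $b_k=k/(4K)$ with $V$ uniform on $(1/2,1]$. For every learner, including one that sees $Z$ after every auction, some affiliated law satisfying (R1)–(R3) with $(M,p,L)=(2,1/36,3)$ gives $\mathbb E\,\mathrm{Reg}_T\ge c\sqrt T$.*

With $\alpha=1/T$, the two theorems match up to a factor $\log^{5/2}T$.

## 3 CERTIFIED RETRAINING

The learner works in epochs $m=1,2,\dots$. Epoch $m$ consists of $m^2$ batches of $n=2^m$ auctions, and uses

$$\ell=\log\big(18n^3(K+1)^3/\alpha\big),\qquad h=(\ell/n)^{1/4}.$$

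The rule is fixed within a batch and is then updated from that batch alone.

**Bounds on the lift.** If a price event $A$ has frequency $\hat P$ on a set $J$ of auctions, put

$$P_J^{\pm}(A)=\Big(\sqrt{\hat P}\pm\sqrt{\ell/|J|}\Big)_+^2.$$

A *window* is an interval $I=[x,y]\subset[v_0+h^2,1-h^2]$. Given a window and bids $b<b'$, let $J$ hold the auctions with value in $I$ and bid at least $b'$. Let $J_{\rm lo}$ and $J_{\rm hi}$ hold all auctions with value in $[x-h^2,x]$ and $[y,y+h^2]$, respectively. Proposition 2 suggests the discount and the lift interval

$$\hat\theta=1-\frac{1-P^-_{J_{\rm hi}}(Z\le b_0)/P^+_{J_{\rm lo}}(Z\le b_0)}{1-P_J^+(Z\le b)},\qquad \left[\hat\theta\,\frac{P_J^-(b<Z\le b')}{P_J^+(Z\le b)},\ \frac{P_J^+(b<Z\le b')}{\hat\theta\,P_J^-(Z\le b)}\right].\tag{2}$$

Every event here is observed on the auctions where it is used. If one of the three sets is empty, or if $\hat\theta$ or a denominator is not positive, the interval is $[0,\infty)$.

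**Certified gains.** Divide the gain from a change of bid by the win probability before the change. With $r=r_v(b,b')$, the result is

$$(v-b')(1+r)-(v-b)\ \text{ for the raise } b\to b',\qquad \frac{v-b}{1+r}-(v-b')\ \text{ for the cut } b'\to b.\tag{3}$$

The *certified gain* $\Gamma_v$ of a move is the infimum of (3) over $r$ in the interval (2), maximized over the windows that contain $v$. The windows give $O(n^2)$ distinct intervals, so this is a finite computation.

**Update.** Let $\bar x=1-2h^2$ and $\mathcal V=[v_0+h^2,\bar x]$. Each $v\in\mathcal V$ starts at its current bid and takes the move with the largest certified gain. It repeats this while that gain is positive, at most $K$ times. Values outside $\mathcal V$ keep their bids.

The scale $h$ decreases from one epoch to the next, so the values above $\bar x$ still place their starting bids. This delay keeps the largest bid in the log. It affects an $O(h^2)$ share of auctions, and its cost is included in the regret.

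## 4 RELATED WORK

The pessimistic completion comes from Anonymous (2026), who relates it to the bounds of Slud & Rubinstein (1983) and the neighboring-case restriction of Thijs et al. (2002). That paper studies what one log identifies. We iterate the completion and study the bids it produces. The order inequalities in Proposition 2 and the single-crossing property behind Lemma A.1 are standard consequences of affiliation (Milgrom & Weber, 1982; Athey, 2001). Li et al. (2002) use the related fact that a bidder's first-order condition involves the conditional price law only at its own bid.

The closest regret result is that of Han et al. (2025). They obtain $\tilde O(\sqrt T)$ regret under one-sided feedback, and the idea that monotone optimal bids pass information between values is theirs. Their price is independent of the value, so every auction informs every value, and their algorithms explore. Their lower bound uses a constant value, which (R1) excludes.

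When the price depends on the context, Badanidiyuru et al. (2023) and Fu et al. (2026) assume a linear location model. The latter obtain $\tilde O(\sqrt T)$ regret under censoring and a budget, with a visibility condition and an exploration phase. Without a model, Han et al. (2020) attain $\tilde O(\sqrt T)$ against Lipschitz rules when every price is seen. For one-sided feedback, a scalar context, and the semi-Lipschitz losses of auctions, Cesa-Bianchi et al. (2017) give $\tilde O(T^{2/3})$. These two results allow adversarial sequences, which we do not. Against the best rule, some restriction on the dependence is necessary even with uncensored prices (Kumar et al., 2024).

Accepting only certified changes is the principle of safe policy improvement (Thomas et al., 2015). Pessimistic offline learning competes with the policies that its data cover (Jin et al., 2021), and iterative auto-bidding adds exploration to widen that coverage (Li et al., 2024). Sui et al. (2015) grow a certified safe set step by step under known smoothness and find the best safely reachable point. Bastani et al. (2021) show that diverse contexts can replace exploration in linear bandits. In our setting affiliation makes the global optimum safely reachable, and the log certifies the smoothness that the learner uses.

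## 5 DISCUSSION

Learning the price distribution and learning to bid come apart under endogenous censoring. The margin can stay unidentified forever, and knowing it need not give good bids. Under affiliation and the stated regularity, the bidder's own logs still lead to the optimal rule, at nearly the worst-case rate available with uncensored prices.

The results have limits. The signal that moves the price must be the scalar, logged value, so a further unlogged signal is not covered. The market is stationary and there is no budget. The comparison stops at the largest starting bid, since the log shows no price beyond it. Condition (R2) requires that the smallest bid sometimes wins and the largest sometimes loses, uniformly in the value. The constants in Theorem 2 are not tuned, and we report no experiments.

## REFERENCES

Anonymous. Market-price learning under endogenous bid censoring: Limits, identification, and correction. Under review at ICLR 2027, 2026.

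S. Athey. Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. *Econometrica*, 69(4), 2001.

A. Badanidiyuru, Z. Feng, and G. Guruganesh. Learning to bid in contextual first price auctions. In *ACM Web Conference*, 2023.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3), 2021.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

Z. Fu, J. Jiang, Y. Wang, and Y. Zhou. Online bidding for contextual first-price auctions with budgets under one-sided information feedback. arXiv:2603.07207, 2026.

Y. Han, Z. Zhou, A. Flores, E. Ordentlich, and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.

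Y. Han, Z. Zhou, and T. Weissman. Optimal no-regret learning in repeated first-price auctions. *Operations Research*, 2025. arXiv:2003.09795.

Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? In *ICML*, 2021.

R. Kumar, J. Schneider, and B. Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. arXiv:2402.07363, 2024.

H. Li, Y. Huo, S. Dou, Z. Zheng, Z. Zhang, C. Yu, J. Xu, and F. Wu. Trajectory-wise iterative reinforcement learning framework for auto-bidding. In *ACM Web Conference*, 2024.

T. Li, I. Perrigne, and Q. Vuong. Structural estimation of the affiliated private value auction model. *RAND Journal of Economics*, 33(2), 2002.

P. R. Milgrom and R. J. Weber. A theory of auctions and competitive bidding. *Econometrica*, 50(5), 1982.

K. Ren, J. Qin, L. Zheng, Z. Yang, W. Zhang, and Y. Yu. Deep landscape forecasting for real-time bidding advertising. In *KDD*, 2019.

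E. V. Slud and L. V. Rubinstein. Dependent competing risks and summary survival curves. *Biometrika*, 70(3), 1983.

Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. In *ICML*, 2015.

H. Thijs, G. Molenberghs, B. Michiels, G. Verbeke, and D. Curran. Strategies to fit pattern-mixture models. *Biostatistics*, 3(2), 2002.

P. S. Thomas, G. Theocharous, and M. Ghavamzadeh. High confidence policy improvement. In *ICML*, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

W. C.-H. Wu, M.-Y. Yeh, and M.-S. Chen. Predicting winning price in real time bidding with censored data. In *KDD*, 2015.

## A PROOFS

The proofs follow the order of Section 2. All bids are grid bids.

### A.1 THE PRICE MARGIN

*Proof of Proposition 1.* Let $\log V$ be uniform on $(-A,0]$ and let $F_v(z)=z/(z+v)$. The log of the density $v/(z+v)^2$ has a positive mixed derivative, so the law is affiliated. Take $b_k=2^{k-K}$ with $b_0\le e^{-A}/2$. Every $v$ has a grid bid in $(v/4,v/2]$, which earns at least $v/10$.

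The CDF $F_v(z)$ is a logistic function of $\log z-\log v$, so $F(2b)-F(b)\le(\log2)/A$. For $b\ge e^{-A/2}$ we also have $F(b)\ge\mathbb P(V\le b)/2\ge1/4$. Suppose the rule bids $b'=2b$ at $v$ with $b\ge e^{-A/2}$. Identity (1), applied to $F$, gives $4v/A\ge b'/2$. The rule therefore always bids at most $8v/A+2e^{-A/2}$.

Since $u(v,b')\le vF_v(b')\le b'$, the rule earns at most $8\,\mathbb EV/A+2e^{-A/2}$. The optimum is at least $\mathbb EV/10$, and $\mathbb EV=(1-e^{-A})/A$. The ratio tends to zero as $A\to\infty$. □

### A.2 TRANSFER ACROSS VALUES

*Proof of Proposition 2.* The affiliation inequality can be summed over any two blocks of cells, one below the other. Comparing cell $k$ with the cells above it gives $q_x(k)\le q_v(k)$, and hence $F_x\le F_v$. Comparing $\{Z\le b\}$ with $\{b<Z\le b'\}$ gives $r_v\le r_x$. Next,

$$O_v(b)\,r_v(b,b')=1-\prod_{b<b_k\le b'}\big(1-q_v(k)\big),\tag{4}$$

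so the order of the hazards gives $O_vr_v\ge O_xr_x$. Finally, $r_v(b_0,b)\le r_x(b_0,b)$ gives $F_x(b)/F_v(b)\ge F_x(b_0)/F_v(b_0)$, which is trivial at $b=b_0$. Substitute this into the identity

$$1-\frac{O_x(b)}{O_v(b)}=\frac{1-F_x(b)/F_v(b)}{1-F_x(b)}.\qquad\square$$

**Lemma A.1** (Single crossing with a gap)**.** *Under affiliation, let $w\le v\le x$ be values, let $b<b'$, and put $D=F_v(b')-F_v(b)$.*

(a) *If $u(w,b')\ge u(w,b)$, then $u(v,b')-u(v,b)\ge(v-w)D+F_v(b)\,[u(w,b')-u(w,b)]$.*

(b) *If $u(x,b)\ge u(x,b')$, then $u(v,b)-u(v,b')\ge(x-v)D$.*

*Proof.* In (a), identity (1) forces $w>b'$. Then $(v-b')r_v\ge(v-w)r_v+(w-b')r_w$. Apply (1) at $v$ and at $w$, and use $F_w(b)\le1$.

In (b), identity (1) gives $(x-b')r_x\le b'-b$. Hence $(x-b')r_v\le b'-b$, whatever the sign of $x-b'$. Apply (1) at $v$. □

By part (a), the largest optimal bid $\beta^*(v)$ is nondecreasing in $v$.

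### A.3 EXACT LOGS

*Proof of Theorem 1.*

*Step 1 (safety).* By Proposition 2, $\underline F_v\le F_v$, with equality up to $\beta_t(v)$. If $\beta_{t+1}(v)\le\beta_t(v)$, the true surplus of the new bid equals its pessimistic surplus. Otherwise identity (1) for $\underline F_v$ forces $v>\beta_{t+1}(v)$, and the true surplus is at least the pessimistic one. In both cases

$$u(v,\beta_{t+1}(v))\ \ge\ \max_{b\le\beta_t(v)}u(v,b).\tag{5}$$

This proves (i).

*Step 2 (a chain of values).* Fix $v$ and a number $0<w\le v$. Suppose that $1=x_0\ge x_1\ge\dots\ge x_t=v$ satisfy

$$\frac{O_{x_{j-1}}(b)}{O_{x_j}(b)}\ \ge\ \frac w{x_j}\qquad\text{for } 1\le j\le t \text{ and } b<b_K.\tag{6}$$

We claim that $\Delta(v,\beta_{t+1}(v))\le v-w$.

Let $\gamma$ maximize $(w-b)F_v(b)$. For every $b<\gamma$ we then have $(w-\gamma)r_v(b,\gamma)\ge\gamma-b$, and in particular $w>\gamma$. We show by induction that $\beta_j(x_j)\ge\gamma$. This holds at $j=0$.

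Suppose it holds at $j-1$, and write $x=x_{j-1}$ and $y=x_j$. The completion of the log of $\beta_{j-1}$ has $\underline q_y(k)\ge q_x(k)$ for $b_k\le\gamma$, and its odds at $y$ are at most $O_y$. By (4), its lift from any $b<\gamma$ satisfies

$$\underline r_y(b,\gamma)\ \ge\ \frac{O_x(b)}{O_y(b)}\,r_x(b,\gamma)\ \ge\ \frac wy\,r_v(b,\gamma).$$

Since $(y-\gamma)w/y\ge w-\gamma$, we get $(y-\gamma)\underline r_y(b,\gamma)\ge\gamma-b$. Under the completion, $\gamma$ is thus at least as good as every lower bid, so $\beta_j(y)\ge\gamma$.

At $j=t$, inequality (5) proves the claim, because

$$u(v,\beta_{t+1}(v))\ \ge\ u(v,\gamma)\ \ge\ \max_b\,(w-b)F_v(b)\ \ge\ \max_b u(v,b)-(v-w).$$

*Step 3 (choice of the chain).* For (ii), the log odds are uniformly continuous on $[v,1]$. For any $w<v$, a fine enough chain therefore satisfies (6). The loss at $v$ is nonincreasing in $t$, tends to zero, and takes finitely many values. It is eventually zero.

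For (iii), put $\lambda=\kappa/(1+\kappa)$, $w=v^{1/(1-\lambda^t)}$, and $x_j=w^{1-\lambda^j}$, with $\lambda^0=1$. Because $\kappa(1-\lambda)=\lambda$, we have $(x_j/x_{j-1})^\kappa=w/x_j$, which gives (6). The weighted AM–GM inequality gives $v=w^{1-\lambda^t}\le w+\lambda^t$. □

*Proof of Proposition 3.* Choose $r\in(0,1)$ with $\lambda_r:=\kappa/(1+r+\kappa)\ge\lambda$. Let $V$ be uniform on $(1/2,1]$, and put $w=3/4$, $K=1$, $b_0=0$, and $b_1=rw/(1+r)$. Define a law $P$ by $O_v(b_0)=(2v)^{-\kappa}$ and $q_v(1)=rO_v(b_0)$. Its lift is $r$ at every value, so the raise gains $F_v(b_0)\,r\,(v-w)$. The starting rule bids $b_1$ exactly when $v\ge x_0:=7/8$.

For $x\ge w$, let $P^x$ agree with $P$ except that $q_v(1)=q_x(1)$ for $v<x$. Its lift at such $v$ is $r(v/x)^\kappa$. Under $P$ and under $P^x$, the ratios $\pi_v(1)/\pi_v(0)$ and $\pi_v(2)/\pi_v(1)$ are nondecreasing in $v$, so both laws are affiliated.

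Suppose all rules so far bid $b_0$ below $x$. Then $P^x$ generates the same logs as $P$. Safety under $P^x$ allows a raise at $v<x$ only if $(v-b_1)(v/x)^\kappa\ge w-b_1$. This forces $v>w$ and

$$\kappa\log\frac xv\ \le\ \log\frac{v-b_1}{w-b_1}\ \le\ (1+r)\log\frac vw,$$

where we used $y/(y-b_1)\le1+r$ for $y\ge w$. Hence $\log(v/w)\ge\lambda_r\log(x/w)$.

By induction, $\beta_t$ bids $b_0$ below the point $x_t$ with $\log(x_t/w)=\lambda_r^t\log(x_0/w)$. Values just below $x_t$ lose at least $c\lambda_r^t$. No rule ever bids $b_1$ below $w$, so $P^w$ generates all the logs. Its margin at $b_1$ is smaller than that of $P$. □

### A.4 THE LEARNER'S GUARANTEE

**The good event.** Fix a batch with rule $\beta$, and condition on the past. Call a set of values *basic* if it has the form $\{v\in I:\beta(v)\ge b\}$ for an interval $I$ and a bid $b$. For the set $J$ of auctions whose values lie in it, write $P_J(A)=|J|^{-1}\sum_{i\in J}\mathbb P(A\mid V_i)$. We require two properties.

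- (E1) For every such nonempty $J$ and every event $A$ of the form $\{Z\le b\}$ or $\{b<Z\le b'\}$, the frequency $\hat P$ satisfies $|\sqrt{\hat P}-\sqrt{P_J(A)}|\le\sqrt{\ell/|J|}$.
- (E2) Under (R1), every basic set of probability $a\ge32\ell/n$ contains at least $na/4$ of the batch's values.

For a sum of independent Bernoulli variables with mean $\nu$, Chernoff's bound for either tail at $z$ is $\exp(-z\log(z/\nu)+z-\nu)\le\exp(-(\sqrt z-\sqrt\nu)^2)$. Given the values, there are at most $n^2(K+1)^3$ pairs $(J,A)$. So (E1) fails with probability at most $2n^2(K+1)^3e^{-\ell}$.

For (E2), cut each set $\{\beta\ge b\}$ into consecutive pieces of probability $8\ell/n$ and a remainder. A piece receives fewer than $4\ell$ values with probability at most $e^{-\ell}$. A basic set of probability $a$ contains whole pieces of total probability at least $a-16\ell/n\ge a/2$. So (E2) fails with probability at most $n(K+1)e^{-\ell}$.

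A batch of epoch $m$ thus fails with probability at most $\alpha2^{-m}/6$. Since $\sum_m m^22^{-m}=6$, all batches are good with probability at least $1-\alpha$. We work on this event from now on.

*Proof of Theorem 2(i).* Fix a window $I=[x,y]$ containing $v$ and bids $b<b'$ for which the interval (2) is not the default. Put $\theta=O_y(b)/O_x(b)$. By Proposition 2, the lift of every value in $I$ lies in $[\theta r_y,r_y]$. So does

$$r_J=P_J(b<Z\le b')/P_J(Z\le b),$$

which is a weighted average of such lifts. Hence

$$\theta\,r_J\ \le\ r_v\ \le\ r_J/\theta.\tag{7}$$

By (E1) and the monotonicity of $F_v$ in $v$,

$$P^-_{J_{\rm hi}}(Z\le b_0)\le F_y(b_0)\le F_x(b_0)\le P^+_{J_{\rm lo}}(Z\le b_0),\qquad P_J^+(Z\le b)\ge F_y(b).$$

The last inequality of Proposition 2 then gives $\hat\theta\le\theta\le1$. With (7) and (E1), the interval (2) contains $r_v$. Every move from a bid $s$ to a bid $s'$ therefore satisfies

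$$u(v,s')-u(v,s)\ \ge\ F_v(s)\,\Gamma_v(s\to s').\tag{8}$$

Each move that the learner takes is thus a strict improvement. □

There are only $K+1$ bids, so an update always ends at a bid from which no move has positive certified gain.

For the rest of this subsection assume (R1)–(R4). The letter $C$ denotes constants that depend only on $M,p,L,\sigma$. Fix an epoch and renumber its rules $\beta_0,\beta_1,\dots,\beta_{m^2}$. Write $\mu_t(I,b)$ for the Lebesgue measure of $\{v\in I:\beta_t(v)\ge b\}$.

**Lemma A.2** (Precision of the certificate)**.** *There is a constant $C_1\ge1$ with the following property. Let $I$ be a window containing $v$, and let $C_1(|I|+h)\le\eta\le1$. In the update of $\beta_t$, every move $s\to s'$ satisfies*

$$u(v,s')-u(v,s)\ \le\ F_v(s)\,\Gamma_v(s\to s')_+\ +\ \eta\,|F_v(s')-F_v(s)|\ +\ \frac{Ch^4}{\eta\,\mu_t(I,\max\{s,s'\})}.$$

*Proof.* Let $b<b'$ be the two bids, $r=r_v(b,b')$, and $\mu=\mu_t(I,b')$. The left side is at most one, so we may assume that $\mu/h^4$ exceeds a large constant. Since $h^4=\ell/n$, (E2) shows that $\epsilon:=\ell/|J|\le4Mh^4/\mu$ is small. For large $C_1$, the bound $h\le1/C_1$ lets us apply (E2) to $J_{\rm lo}$ and $J_{\rm hi}$ as well. Their radii in (E1) are then at most $2\sqrt M\,h$.

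Property (E1) gives

$$|P_J^\pm(A)-P_J(A)|\le4\sqrt{\epsilon P_J(A)}+4\epsilon.$$

By (R2), $P_J^\pm(Z\le b)\in[p/2,1-p/2]$. By (R2) and (R3), $1-\hat\theta\le C(|I|+h)$, which is at most $1/2$ for large $C_1$. Then (7) gives $r_J\le2r$ and $|r_J-r|\le C(|I|+h)r$. The two ratios $P_J^\pm(b<Z\le b')/P_J^\mp(Z\le b)$ lie within $C(\sqrt{\epsilon r_J}+\epsilon)$ of $r_J$. Both ends of the interval (2) therefore lie within

$$C(|I|+h)\,r+C\sqrt{\epsilon r}+C\epsilon\ \le\ p\eta r+C\epsilon/\eta$$

of $r$. The constants on the left do not depend on $C_1$, so the inequality follows from AM–GM once $C_1$ is large.

Both functions in (3) are 1-Lipschitz in $r\ge0$. The true gain divided by $F_v(s)$ is thus at most $\Gamma_v(s\to s')+p\eta r+C\epsilon/\eta$. Multiply by $F_v(s)\le1$ and use $pr\le F_v(b')-F_v(b)$. □

Put $C_2=4C_1$, $\delta=1/(16C_1)$, and $t_0=\lceil\delta^{-1}\log(1/h)\rceil$. For $w\in\mathcal V$ define the window

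$$I_w=[w-2C_2h,\ w+2C_2h]\cap[v_0+h^2,\ 1-h^2].$$

The next lemma is the noisy form of the chain in Theorem 1. After $t_0$ batches, every value has neighbors that bid at least as high as one of its nearly optimal bids.

**Lemma A.3** (Coverage)**.** *Suppose $h\le1/4$ and $2h^2\le\sigma$. For every $t\ge t_0$ in the epoch and every $w\in\mathcal V$, some bid $\gamma$ satisfies*

$$\Delta(w,\gamma)+\frac{h^3}{\mu_t(I_w,\gamma)}\ \le\ \frac{Ch^2}{\bar x-w+h}.$$

*Proof.* Put $d=\bar x-w$. By (R4), all values above $\bar x$ bid $b_K$ throughout the epoch. If $d<C_2h$, then $I_w$ contains $(\bar x,1-h^2]$. The bid $\gamma=\beta^*(w)$ has zero loss and $\mu_t(I_w,\gamma)\ge h^2$, which suffices. Assume from now on that $d\ge C_2h$, and define

$$e_t(x)=\min\{\Delta(w,b):\ b\le\beta_t(v)\text{ for all }v>x\}.$$

Thus $e_t(\bar x)=0$ at every $t$.

*Step 1 (one batch).* Let $x\le\bar x$ with $g:=x-w\ge C_2h$, and put $\mu=\min\{\delta g,\ 1-h^2-x\}$. We claim that at every batch of the epoch,

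$$e_{t+1}(x-\delta g)\ \le\ e_t(x)+\frac{Ch^4}{g\mu}.\tag{9}$$

Let $\gamma$ attain $e_t(x)$. Let $b$ be the smallest bid of $\beta_{t+1}$ on values above $x-\delta g$, and let it be placed at $v$. If $b\ge\gamma$ or $u(w,b)\ge u(w,\gamma)$, then (9) holds. Otherwise $b<b_K$, so $v\le\bar x$ and $v\in\mathcal V$.

Take the window $I=[v-2\delta g,v+2\delta g]\cap[v_0+h^2,1-h^2]$. Its part above $x$ has length at least $\mu$, so $\mu_t(I,\gamma)\ge\mu$. Also $C_1(|I|+h)\le g/2$. The update at $v$ ended at $b$, so the move $b\to\gamma$ has no positive certified gain. With $D=F_v(\gamma)-F_v(b)$, Lemma A.1(a) and Lemma A.2 at $\eta=g/2$ give

$$(v-w)D+p\,[u(w,\gamma)-u(w,b)]\ \le\ u(v,\gamma)-u(v,b)\ \le\ \frac g2D+\frac{Ch^4}{g\mu}.$$

Since $v-w\ge g/2$, the terms in $D$ can be dropped. This proves (9).

*Step 2 (iteration).* Put $g_j=(1-\delta)^jd$ and $x_j=w+g_j$. Let $j^*$ be the first index with $g_j<C_2h$, so that $1\le j^*\le t_0$. Apply (9) at $x_0,\dots,x_{j^*-1}$, starting from the rule $\beta_{t-j^*}$.

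At $j=0$ we have $\mu=h^2$, because $\delta d\ge h/4\ge h^2$. That step costs $Ch^2/d$. At $j\ge1$ we have $1-h^2-x_j\ge\delta d\ge\delta g_j$, so the step costs $Ch^4/g_j^2$. These costs form a geometric series whose sum is at most $Ch^2$. Hence $e_t(x_{j^*})\le Ch^2/d$.

Let $\gamma$ attain $e_t(x_{j^*})$. The part of $I_w$ above $x_{j^*}$ has length at least $\min\{C_2h,\delta d\}\ge h/4$. So $h^3/\mu_t(I_w,\gamma)\le4h^2$, and the lemma follows from $h\le d\le1$. □

*Proof of Theorem 2(ii).* Suppose first that $h$ is below a small constant $h_0$. Put $\eta=C_1(4C_2+1)h\le1$ and fix $t$ with $t_0\le t<m^2$.

*Step 1 (the first move).* Let $v\in\mathcal V$ and $b=\beta_t(v)$, and let $\gamma$ be the bid that Lemma A.3 gives for $v$. The learner's first move has the largest certified gain, and later moves only help. By (8), the update gains at least $F_v(b)\Gamma_v(b\to\gamma)_+$. Apply Lemma A.2 on $I_v$, use Lemma A.3, and recall that $\Delta\le1$. We obtain

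$$\Delta(v,\beta_{t+1}(v))\ \le\ \frac{Ch^2}{\bar x-v+h}+\eta\,|F_v(\gamma)-F_v(b)|+C\min\Big\{1,\frac{h^3}{\mu_t(I_v,b)}\Big\}.\tag{10}$$

If $\gamma=b$, the same bound follows from safety.

*Step 2 (the spread of win probabilities).* Extend $\beta^*$ by $b_0$ below the value range and by $b_K$ above it. Put $b_\pm=\beta^*(v\pm2\eta)$. By Lemma A.1, a bid $s<b_-$ has $\Delta(v,s)\ge2\eta(F_v(b_-)-F_v(s))$, and a bid $s>b_+$ has $\Delta(v,s)\ge2\eta(F_v(s)-F_v(b_+))$. Therefore

$$\eta\,|F_v(\gamma)-F_v(b)|\ \le\ \tfrac12\Delta(v,\gamma)+\tfrac12\Delta(v,b)+\eta\,\omega(v),\qquad \omega(v)=F_v(b_+)-F_v(b_-).$$

The inequality $r_v\le r_1$ gives $\omega(v)\le(F_1(b_+)-F_1(b_-))/p$. The function $F_1\circ\beta^*$ is nondecreasing with values in $[0,1]$, so $\int\omega(v)\,dv\le4\eta/p$.

*Step 3 (bids that few neighbors reach).* Split $\mathcal V$ into at most $2/h$ intervals of length at most $h$. Each lies inside $I_v$ for all of its points $v$. Within one such interval, the set $S_a=\{v:\mu_t(I_v,\beta_t(v))\le a\}$ has measure at most $a$. Indeed, at a point of $S_a$ with the smallest bid, all of $S_a$ counts toward $\mu_t$. The integral of $\min\{1,h^3/\mu_t(I_v,\beta_t(v))\}$ over the interval is thus at most

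$$\int_0^1\min\{h,h^3/y\}\,dy=h^3\big(1+2\log(1/h)\big).$$

*Step 4 (summation).* Integrate (10) against the law of $V$, using Steps 2 and 3 and the bound on $\Delta(v,\gamma)$ from Lemma A.3. Values outside $\mathcal V$ contribute at most $3Mh^2$. This gives

$$R(\beta_{t+1})\ \le\ \tfrac12R(\beta_t)+Ch^2\log(1/h).$$

Since $m\ge4\log_2(1/h)$, a small enough $h_0$ ensures that $m^2\ge t_0+\lceil2\log_2(1/h)\rceil$. Epoch $m$ therefore ends with

$$R\ \le\ Cmh^2=Cm\sqrt{\ell/2^m}.$$

If $h\ge h_0$, this bound holds trivially. By safety it persists through the next epoch.

Let auction $T$ fall in epoch $m_T$. Then $m_T\le C\log T$ and $m_T^22^{m_T}\le CT$, and in all epochs so far $\ell\le C\log(KT/\alpha)$. Summing over epochs,

$$\mathrm{Reg}_T\ \le\ C\sqrt{\log(KT/\alpha)}\sum_{m\le m_T}m^32^{m/2}\ \le\ C\sqrt{T\log(KT/\alpha)}\,\log^2T.$$

The number of updates is at most $m_T^3$. □

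### A.5 THE FLOOR

*Proof of Theorem 3.* We use Assouad's method (Tsybakov, 2009). The perturbations must preserve affiliation, so the base law concentrates its dependence along the optimal rule.

*Step 1 (the laws).* Put $\tau=1/(2K)$, so that $b_k=k\tau/2\le1/4$. Split $(1/2,1]$ into consecutive intervals $I_1,\dots,I_K$ of length $\tau$, with midpoints $v_k$, and let $I_0=I_{K+1}=\emptyset$. Define

$$\phi_k(v)=\big|(I_{k-1}\cup I_k)\cap(0,v]\big|,\qquad \psi_k(v)=\big(\tau/2-|v-v_k|\big)_+.$$

For $s\in[-1,1]^K$, let $\pi_v(k)$ be proportional to $W_k(v)$, where

$$W_0=1,\qquad W_k=c_k\,e^{\phi_1+\dots+\phi_k+s_k\psi_k}\quad(1\le k\le K),\qquad W_{K+1}=e^{\phi_1+\dots+\phi_{K+1}}.$$

Up to a constant, $\log(W_k/W_{k-1})=\phi_k+s_k\psi_k-s_{k-1}\psi_{k-1}$, with $\psi_0=\psi_{K+1}=0$. This is nondecreasing in $v$, so the law is affiliated.

The lift of step $k$ is $\rho_k(v)=W_k/\sum_{j<k}W_j$. Put $G_k(v)=2(v-b_k)\rho_k(v)/\tau$. By (1),

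$$u(v,b_k)-u(v,b_{k-1})=F_v(b_{k-1})\,\frac\tau2\,\big(G_k(v)-1\big).$$

Choose $c_1,\dots,c_K$ in turn so that $G_k(v_k)=1$ at $s=0$. Then $\rho_k(v_k)\le2\tau$ at $s=0$.

We have $\sum_k\phi_k(v)=2v-1\in[0,1]$. At each $v$, the vector $s$ changes at most one weight, by a factor of at most $e^{\tau/2}$. Hence $\rho_k\le2e^{5/4}\tau\le7\tau$ for all $v$ and $s$. The total weight is at most $e^{7\tau K}+e<36$, while $W_0,W_{K+1}\ge1$. This gives (R2). Every $\log W_k$ is 3-Lipschitz, which gives (R3).

*Step 2 (each sign decides a bid).* At $s=0$, the function $\log G_j$ vanishes at $v_j$ and has slope between $1$ and $6$. Now let $s\in\{\pm1\}^K$ and $|v-v_k|\le\tau/48$.

For $j\ne k$ we have $|v-v_j|>\tau/2$, while $s$ moves $\log G_j(v)$ by at most $\tau/2$. So $G_j(v)>1$ for $j<k$ and $G_j(v)<1$ for $j>k$. For $j=k$,

$$s_k\log G_k(v)\ \ge\ \psi_k(v)-6\tau/48\ \ge\ \tau/4.$$

The surplus is therefore unimodal in the bid, with its peak at $b_k$ if $s_k=1$ and at $b_{k-1}$ if $s_k=-1$. Any bid on the wrong side of step $k$ loses at least $c\tau^2$.

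*Step 3 (the signs are hard to learn).* Flipping $s_k$ changes the price law only when $V\in I_k$, which has probability $2\tau$. There it is an exponential tilt of size at most $\tau$ by the indicator of cell $k$. The Kullback–Leibler divergence is a second-order Taylor remainder of the log normalizer. The second derivative of that function is at most $\pi_v(k)\le\rho_k\le7\tau$ along the tilt.

The divergence of one uncensored auction is thus at most $2\tau\cdot7\tau\cdot\tau^2/2=7\tau^4$. For $T$ auctions it is at most $7/16$. By Pinsker's inequality, the two histories are within total variation distance $1/2$.

Draw $s$ uniformly from $\{\pm1\}^K$. At any auction with $|V-v_k|\le\tau/48$, the learner bids on the wrong side of step $k$ with probability at least $1/4$. These $K$ events for $V$ are disjoint, and their total probability is $K\tau/12=1/24$. The regret averaged over $s$ is therefore at least $cT\tau^2/96$. Since $\tau\ge T^{-1/4}/4$, some $s$ gives regret at least a constant times $\sqrt T$. □
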